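\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\I{{\mathbb I}}
\def\one{{\mathbf 1}}
\def\cS{{\mathcal S}}

\title{The stability threshold of a multi-hop ring under discrete-time decentralised medium access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N\ge4$ queues on a circle which share a wireless medium by the standard discrete-time CSMA algorithm: in each slot the non-empty nodes are examined in random order, and a node transmits unless a neighbour already does. The network is {\em multi-hop}. A transmitted packet leaves with probability $1/m$ and otherwise joins the next queue, and the exogenous arrivals are i.i.d.\ with mean $\lambda/m$. Shneer and Stolyar conjectured that the network is stable whenever $\lambda$ is below the {\em parking constant} of the circle. We prove this for all $m\ge2$ and every arrival distribution. For $1\le m<2$ we prove it under a condition satisfied by Bernoulli, Poisson and geometric arrivals. Above the parking constant the network is unstable. We also show that in the closed ring with a fixed number of nodes, the throughput of each node tends to the parking constant as the number of packets grows. The proofs rest on a minimum principle for throughputs, which holds although the process is not monotone.
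\end{abstract}

\section{Introduction}

This paper concerns a queueing model of medium access in a wireless network whose packets are relayed from node to node.

Nearby transmitters interfere, so an algorithm has to decide which of them may use a given time slot. The BackPressure algorithm \cite{TE} keeps the queues stable whenever this is possible, but it needs a central controller. Decentralised algorithms with this guarantee exist for single-hop networks \cite{ShSh}, and they rely on queue lengths. The {\em standard} CSMA (Carrier Sense Multiple Access) algorithm is much simpler: all nodes with packets compete on equal terms, and empty nodes keep silent.

Its stability is nevertheless hard to analyse. When a queue empties, its neighbours gain throughput and their neighbours lose some. The process is therefore not monotone, and the {\em saturated} system, in which no queue is ever empty, gives no bound. In continuous-time CSMA networks, arrival rates below the saturated throughputs need not ensure stability \cite{VBLP}. Relaying adds a second difficulty, because the input of a node now depends on the state of the network; see \cite{AFSW} for a discussion of relaying on a line.

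Shneer and Stolyar \cite{SS1} studied standard CSMA in discrete time. On a saturated circle of $N$ nodes, one slot is an instance of the discrete parking problem \cite{Page}. Each node transmits with probability $c_N$, the parking constant, and $c_N\to(1-e^{-2})/2\approx0.4323$. They proved that the single-hop circle with $N\ge 4$ is stable if the arrival rate is below $2/5$. In their concluding section they introduced the multi-hop circle, in which a packet makes a geometric number of hops with mean $m$ and each node has load $\lambda$. They conjectured that $\lambda<c_N$ implies stability for all $N$ and $m$, and reported a proof for $N=4$ which does not extend to larger circles. Large $m$ is of particular interest, since the circle then models the interior of a long relay line.

For $N\ge5$ and $m>1$ we know of no earlier stability condition beyond the elementary $\lambda<1/3$. The multi-hop theorem of \cite{SS2} concerns a different, more conservative algorithm, and its condition on the circle is $\lambda<1/3$. There is also a reason to doubt the conjecture. In a related particle system on a ring \cite{SS3}, particles condense into a moving cluster which lowers the flux.

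Our {\bf main result} is that the conjecture holds for all $N\ge4$ and $m\ge2$, with arbitrary i.i.d.\ arrivals. It also holds for $1\le m<2$ if the arrivals are not too bursty, in the sense of condition \eqref{eq:A} below. In these cases the stability threshold is exactly $c_N$, however long the routes are. Our {\bf second result} concerns the closed ring with fixed $N\ge4$. As the number of packets grows, the stationary probability that some queue is empty tends to zero.

We use fluid limits, as in \cite{SS1}. The proof there relies on each node with zero fluid level having throughput $\lambda$, which fails when packets are relayed. We prove a minimum principle instead. Roughly, the throughput of a permanently occupied node is at least a weighted average of the other throughputs, and strictly larger if any queue is empty a positive fraction of the time. The parking constant plays no role in this inequality. It enters only as the throughput in the case of equality.

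Our inequality does not hold state by state. We obtain it on average, by showing that the unfavourable occupancy patterns must produce favourable ones within one or two slots. The last step is a finite numerical check of explicit formulas. The idea of measuring inefficiency by pairs of silent neighbours comes from \cite{SS1}, and the use of linear constraints implied by stationarity is in the spirit of \cite{BPT,KK}.

Section \ref{sec:model} describes the model. Section \ref{sec:results} gives some facts about a single slot and states the main results, which are proved in Section \ref{sec:proof}. Section \ref{sec:concl} lists open questions. The numerical estimates are in the Appendix.

\section{Model and notation}\label{sec:model}

There are $N\ge4$ nodes, indexed by the integers modulo $N$. The neighbours of node $i$ are $i-1$ (on the left) and $i+1$ (on the right). Let $Q_i(n)$ be the queue length of node $i$ at the start of slot $n$, and let $\|Q\|=\sum_iQ_i$.

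In each slot a ranking $U=(U_i)$ of the nodes is drawn uniformly at random, and the nodes are examined in increasing order of $U_i$. A node transmits one packet if it is non-empty and no neighbour is already transmitting. Let $d_i(n)$ be the indicator that node $i$ transmits. Fix a real number $m\ge1$ and put
$$
\bar p=1/m,\qquad p=1-\bar p .
$$
The queues evolve according to
$$
Q_i(n+1)=Q_i(n)-d_i(n)+\chi_{i-1}(n)d_{i-1}(n)+\xi_i(n).
$$
The routing variables $\chi_i(n)$ are Bernoulli with mean $p$. The arrivals $\xi_i(n)$ are copies of a non-negative integer random variable $\xi$ with $\E\xi=\lambda/m>0$. All rankings, routing variables and arrivals are independent. We write $\alpha=\P(\xi>0)$.

The empty state can be reached from every state. We call the system {\em stable} if the Markov chain $Q(\cdot)$ is positive recurrent on the class of the empty state. The {\em closed ring} is the same system with $p=1$ and no arrivals.

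The {\em occupancy state} is $s=(s_i)$, where $s_i=\I\{Q_i>0\}$, and $\one$ is the state with all nodes occupied. For $s\ne\one$, a {\em segment} is a maximal set of consecutive occupied nodes. Put
$$
\mu_i=\mu_i(s)=\P(d_i=1\mid s),\qquad \eta_i=1-\mu_i-\mu_{i+1}.
$$
Thus $\eta_i$ is the probability that nodes $i$ and $i+1$ are both silent. The parking constant is $c_N=\mu_i(\one)\le1/2$.

\section{Results}\label{sec:results}

\subsection{Transmission probabilities in one slot}

Call $i$ a {\em local minimum} if $U_i<\min(U_{i-1},U_{i+1})$. An occupied node transmits if it precedes all its occupied neighbours. Hence, for an occupied node $i$,
\begin{itemize}
\item $\mu_i\ge1/3$ always;
\item $\mu_i\ge1/2$ if $i$ has at most one occupied neighbour;
\item $\mu_i\le2/3$ if $i$ has an occupied neighbour, and $\mu_i=1$ otherwise.
\end{itemize}
We use these bounds without comment. The Appendix of \cite{SS1} shows that $c_N$ is non-increasing over even $N\ge4$ and non-decreasing over odd $N\ge5$, with a common limit. Therefore $2/5=c_5\le c_N\le c_6=4/9$ for $N\ge5$.

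Let $f_n(t)=\sum_{k=0}^n(-t)^k/k!$ and $f_n=f_n(1)$. Then $f_0,f_1,f_2,f_3$ equal $1,0,1/2,1/3$, and $11/30\le f_n\le3/8$ for $n\ge4$. The next lemma follows from the standard time-stamp construction of the parking process \cite{Gerin}. The per-site probabilities were found in \cite{SV}.

\begin{lemma}\label{lem:slot}
Let $s\neq\one$.

(i) If node $i$ is occupied and its segment is $\{i-a,\dots,i+b\}$, then
$$
\mu_i=\psi(a,b):=\int_0^1f_a(t)f_b(t)\,dt .
$$
In particular, $\psi(0,b)=1-f_{b+1}$, $\psi(1,b)=f_{b+2}$, and $\psi(a,b)\le\psi(2,2)=7/15$ for $a,b\ge1$.

(ii) Suppose that the sequence $s_i,s_{i-1},\dots$ starts with exactly $a$ ones, and $s_{i+1},s_{i+2},\dots$ starts with exactly $b$ ones. Then $\eta_i=f_af_b$.
\end{lemma}

{\bf Proof.} Take the $U_j$ to be i.i.d.\ uniform on $[0,1]$, and condition on $U_i=t$. Let $K\le a$ be maximal such that $t>U_{i-1}>\dots>U_{i-K}$. Along this run, starting from $i-K$, the nodes alternately transmit and keep silent. So $i-1$ transmits before time $t$ if and only if $K$ is odd. As $\P(K\ge k)=t^k/k!$ for $k\le a$, the probability that $K$ is even is $f_a(t)$. The two sides of $i$ are independent, which gives the integral. The formulas for $a=0,1$ follow by integration, and the bound follows from $0\le f_a(t)\le f_2(t)$ for $a\ge1$.

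For (ii), remove the interference between $i$ and $i+1$. The procedure is unchanged until one of these nodes transmits, so the event that both are silent is unchanged. They are now silent independently, with probabilities $f_a$ and $f_b$ by (i). \qed

\subsection{Main results}

For short routes we need the following condition on the arrivals:
\begin{equation}\label{eq:A}
\P(\xi>0)\ge\frac{\E\xi}{1+\E\xi}.
\end{equation}
It holds for the Bernoulli, Poisson and geometric distributions.

\begin{theorem}\label{thm:main}
Let $N\ge4$ and $m\ge1$.

(i) Suppose that $m\ge2$ or that \eqref{eq:A} holds. If $\lambda<c_N$, then the system is stable.

(ii) If $\lambda>c_N$, then from every initial state $\|Q(n)\|\to\infty$ with positive probability.
\end{theorem}

\begin{remark}
No moment of $\xi$ beyond the first is assumed. The case $m=1$ is the single-hop circle of \cite{SS1}.
\end{remark}

In the closed ring, some queue is long when there are many packets. The next result says that a long queue cannot starve the others.

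\begin{theorem}\label{thm:closed}
Fix $N\ge4$, and for each $K$ let $\pi_K$ be a stationary distribution of the closed ring with $K$ packets. Then $\pi_K(s=\one)\to1$ as $K\to\infty$. In particular, the stationary throughput of every node tends to $c_N$.
\end{theorem}

\section{Proof of main results}\label{sec:proof}

\subsection{Fluid limits}

We need the frequencies of one-slot transitions, with queue lengths truncated at $2$.

\begin{definition}
A {\em local equilibrium} is a joint distribution of $(X,U,\chi,\xi,X')$, with $X,X'\in\{0,1,2\}^N$, such that the following hold.

(a) The triple $(U,\chi,\xi)$ is independent of $X$. It is distributed as the ranking, routing variables and arrivals (truncated at $2$) of one slot.

(b) Let $d$ be the transmissions determined by $U$ and $s_i=\I\{X_i>0\}$. If $X_i\le1$, then $X_i'=\min(2,X_i-d_i+\chi_{i-1}d_{i-1}+\xi_i)$. If $X_i=2$, then $X'_i\ge1$.

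(c) $X'$ has the same distribution as $X$.

The {\em throughput} of node $i$ is $h_i=\E\mu_i(s)$. Node $i$ is {\em saturated} if $s_i=1$ almost surely.
\end{definition}

Take a sequence of processes with $\|Q^r(0)\|=r\to\infty$. In slot $n$ record the value of $(X,U,\chi,\xi,X')$, where $X$ and $X'$ are the truncations of $Q^r(n)$ and $Q^r(n+1)$. There are finitely many possible records $z$. Let $G^r_z(n)$ count the slots before $n$ with record $z$.

With probability $1$, every subsequence has a further subsequence along which $Q^r(\lfloor rt\rfloor)/r$ and all $G^r_z(\lfloor rt\rfloor)/r$ converge uniformly on compact sets. The limits $q(t)$ and $g_z(t)$ are Lipschitz, and together they form a {\em fluid limit}. A time $t>0$ is {\em regular} if all of them are differentiable at $t$. By the standard criterion \cite{RS,Dai,St} (see also \cite[Section 4.1]{SS1}), the system is stable if there is $\epsilon>0$ such that every fluid limit satisfies
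\begin{equation}\label{eq:drift}
\sum_i\dot q_i(t)\le-\epsilon\quad\text{at every regular $t$ with } q(t)\ne0 .
\end{equation}

\begin{lemma}\label{lem:fluid}
At a regular time $t$, the numbers $\dot g_z(t)$ define a local equilibrium. Every node with $q_i(t)>0$ is saturated, and
\begin{equation}\label{eq:fluid}
\dot q_i(t)=p(h_{i-1}-\lambda)-(h_i-\lambda)\quad\text{for all } i.
\end{equation}
If $q_i(t)=0$, then $\dot q_i(t)=0$.
\end{lemma}

{\bf Proof.} The $\dot g_z(t)$ are non-negative and sum to $1$. Every record satisfies (b). The numbers of slots with $X=x$ and with $X'=x$ differ by at most one, which gives (c).

For (a), fix values $x$ of $X$ and $\omega$ of $(U,\chi,\xi)$. The number of slots with values $(x,\omega)$, minus $\P(\omega)$ times the number of slots with value $x$, is a martingale with bounded increments. By Azuma's inequality and the Borel--Cantelli lemma, it vanishes almost surely on the fluid scale.

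The law of large numbers for the arrivals now gives $\dot q_i=\bar p\lambda+ph_{i-1}-h_i$, which is \eqref{eq:fluid}. The other two claims hold because $q_i$ is continuous and non-negative. \qed

\subsection{Auxiliary facts on local equilibria}\label{sec:aux}

In this subsection $N\ge7$, and we assume that
\begin{equation}\label{eq:range}
\alpha\le\bar p/2,\qquad\text{and either } p\ge1/2\ \text{ or }\ \alpha\ge\bar p/4 .
\end{equation}
This includes the closed ring. Condition \eqref{eq:range} implies
\begin{equation}\label{eq:elem}
\frac{\alpha}{1-\alpha}+(1-\alpha)p\Big(1-\frac{2p}3\Big)\ge\frac13,\qquad
(1-\alpha)\Big(1-\frac{2p}3\Big)\ge\frac13,\qquad
(1-\alpha)\Big(1-\frac p2\Big)\le\frac34 .
\end{equation}
Indeed, the first expression increases with $\alpha$. It is at least $p(1-2p/3)$ if $p\ge1/2$, and at least $\frac{1-p}{3+p}+\frac p2$ if $p<1/2$. The second is at least $(1+p)(3-2p)/6$. The third bound is clear for $p\ge1/2$, and for $p<1/2$ the expression is at most $(6-p-p^2)/8$.

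Fix a local equilibrium. A prime indicates that a quantity or event is evaluated at $X'$ in place of $X$. Put
$$
\ell_j^+=\P(s_j=0,d_{j+1}=0)=\E[\eta_j;s_j=0],\qquad
\ell_j^-=\P(s_j=0,d_{j-1}=0)=\E[\eta_{j-1};s_j=0].
$$
Since $d_{j-2}=1$ forces $d_{j-1}=0$, we have
\begin{equation}\label{eq:loss}
\P(s_j=0,s_{j-2}=1)\le3\ell_j^- .
\end{equation}

\subsubsection{Persistence of an empty node}

Let $Z_j=\{s_j=0,\ \mu_{j-1}<1\}$. On this event node $j$ has a fair chance of staying empty while another node fills.

\begin{lemma}\label{lem:persist}
For distinct nodes $j$ and $k$,
\begin{align}
\P(Z_j,\ s_k=0)&\le3\P(s_j=0,s_k=1)+\ell_k^-,\label{eq:pa}\\
\ell_j^+&\ge\tfrac1{10}\P(Z_j)+\tfrac35\P(s_j=s_{j+1}=0).\label{eq:pb}
\end{align}
\end{lemma}

{\bf Proof.} Let $\gamma=\P(s_j=0,s_k=1)$ and $W=\{X_k-d_k+\chi_{k-1}d_{k-1}>0\}$. Since $\xi_k$ is independent of $(s_j',W)$, property (c) gives $\gamma=\alpha\P(s_j=0)+(1-\alpha)\P(s_j'=0,W)$. Equivalently,
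\begin{equation}\label{eq:gamma}
\gamma=\frac\alpha{1-\alpha}\P(s_j=s_k=0)+\P(s'_j=0,W).
\end{equation}
Call a state {\em separated} if no segment contains both $j-1$ and $k-1$. In such a state $d_{j-1}$ and $d_{k-1}$ are independent. So for a separated state in $Z_j$,
$$
\P(s_j'=0,W\mid X)\ge(1-\alpha)(1-2p/3)\,\mu_{k-1}\,(p+\bar ps_k).
$$
By \eqref{eq:gamma} and \eqref{eq:elem},
\begin{equation}\label{eq:sep}
\gamma\ge\tfrac13\E[\mu_{k-1};\,Z_j,\text{ separated}].
\end{equation}
Every state with $s_j=s_k=0$ is separated, and $\E[1-\mu_{k-1};s_k=0]=\ell_k^-$. This proves \eqref{eq:pa}.

Now let $k=j+2$. The only occupancy state in $Z_j$ that is not separated is the one in which $j$ is the only empty node. In that state the events $\{U_{j+1}<U_{j+2}\}$ and $\{j-2\text{ is a local minimum}\}$ are independent. The first implies $W$ and the second implies $d_{j-1}=0$, so
$$
\P(s'_j=0,W\mid X)\ge\tfrac12(1-\alpha)(1-2p/3).
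$$
Thus \eqref{eq:sep} extends to $\gamma\ge\frac13\E[\tilde\mu;Z_j]$, where $\tilde\mu=1/2$ in that state and $\tilde\mu=\mu_{j+1}$ otherwise. Consequently,
$$
\ell_j^+\ge\E\big[\eta_j-\tfrac3{10}s_{j+2}+\tfrac1{10}\tilde\mu\,\I(Z_j);\ s_j=0\big].
$$
If $s_{j+1}=0$, the integrand is at least $7/10$. If $s_{j+1}=1$ and $s_{j+2}=0$, it equals $\I(Z_j)/10$. If $s_{j+1}=s_{j+2}=1$, then either $\eta_j\ge1/3$ and $\tilde\mu=1-\eta_j$, or $\eta_j=f_{N-1}\ge11/30$ and $\tilde\mu=1/2$. In both cases the integrand is at least $\I(Z_j)/10$. This proves \eqref{eq:pb}. \qed

\subsubsection{Silent nodes to the left of an empty node}

We also need a lower bound involving the $\ell^-_j$. The previous argument does not give a useful one when $p$ is close to $1$, because an alternating pattern of occupied and empty nodes can move to the right without any waste. We use the fact that such a pattern is disturbed when it meets a longer segment.

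\begin{lemma}\label{lem:up}
For every $j$,
\begin{equation}\label{eq:up}
\P(s_j=0)\le54\,\ell_j^-+\tfrac72\,\ell_{j-2}^-+\P(s_{j+1}=0).
\end{equation}
\end{lemma}

{\bf Proof.} Consider the disjoint events
$$
B=\{X_j=0,\ s_{j-2}=0\},\qquad D=\{X_j=1,\ s_{j-2}=0\}.
$$
Let $B^+$ and $D^+$ be their intersections with $\{d_{j-3}=1\}$. By \eqref{eq:loss} and the definition of $\ell^-_{j-2}$,
\begin{equation}\label{eq:u0}
\P(s_j=0)\le\P(B)+3\ell_j^-,\qquad \P(B\setminus B^+)+\P(D\setminus D^+)\le\ell_{j-2}^- .
\end{equation}

{\em Step 1: transitions out of $B^+$ and $D^+$.} On $D$ we have $\P(d_j=d_{j-3}=1\mid X)\ge\mu_{j-3}/4$. This is clear if $\mu_{j-3}\in\{0,1\}$. Otherwise $\mu_{j-3}\le2/3$, and with probability $1/6$ node $j$ is a local minimum and $U_{j-3}<U_{j-4}$.

Suppose that either $B^+$ occurs with $\chi_{j-1}=0$, or $D^+$ occurs with $d_j=1$. Then $s_j'=0$ and $s'_{j-2}=1$ with probability $\rho=(1-\alpha)(p+\bar p\alpha)$. By (c) and \eqref{eq:loss},
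\begin{equation}\label{eq:u1}
\bar p\,\P(B^+)+\tfrac14\P(D^+)\le3\ell_j^-/\rho .
\end{equation}
By \eqref{eq:range}, $\rho\ge(1-\bar p)(1-\bar p/2)$, and $\rho\ge(1-\bar p/2)^3$ if $\bar p>1/2$. It follows that $\bar p\rho\ge1/12$ when $\bar p\ge1/10$. In that case \eqref{eq:u0} and \eqref{eq:u1} give $\P(s_j=0)\le39\ell_j^-+\ell_{j-2}^-$, and we are done. From now on $\bar p<1/10$, so that $\rho\ge0.855$.

{\em Step 2: a blocking estimate.} We claim that if $s_{j-2}=s_j=s_{j+1}=1$, then
\begin{equation}\label{eq:block}
\P(d_j=0,d_{j-2}=1\mid X)\ge\mu_{j-2}/4 .
\end{equation}
Let $j-2$ have $n$ occupied neighbours. With probability $1/(3n+3)$ it precedes all of them and $j+1$ is a local minimum. This proves \eqref{eq:block} if $n\le1$ or $\mu_{j-2}\le4/9$. The latter inequality holds if $s=\one$. By Lemma \ref{lem:slot} it also holds if $n=2$ and $s_{j-4}=0$.

In the remaining case $s\neq\one$ and $s_{j-4}=\dots=s_{j+1}=1$. The left side of \eqref{eq:block} then equals $\eta_{j-1}\ge\frac{11}{30}\cdot\frac13$, while $\mu_{j-2}\le7/15$. So \eqref{eq:block} holds again.

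{\em Step 3: transitions into $B$.} We claim that if $X_j=1$ and $s_{j+1}=1$, then
\begin{equation}\label{eq:u2}
\P(B'\mid X)\le3\P(D'\mid X)+\tfrac12\I(D).
\end{equation}
Here $B'$ requires $d_j=1$ and $\xi_j=0$. There are four cases.
\begin{enumerate}
\item $s_{j-2}=1$. Then $B'$ also requires $X_{j-2}=d_{j-2}=1$ and $\xi_{j-2}=0$. The same conditions with $d_j=0$ in place of $d_j=1$ imply $D'$. So \eqref{eq:u2} follows from \eqref{eq:block}.
\item $s_{j-2}=0$ and $s_{j-1}=1$. Then $D$ holds, and $\mu_j\le1-\mu_{j-1}\le1/2$.
\item $s_{j-3}=s_{j-2}=s_{j-1}=0$. Then $\P(B'\mid X)/\P(D'\mid X)=\mu_j/(1-\mu_j)\le2$.
\item $s_{j-2}=s_{j-1}=0$ and $s_{j-3}=1$. Then $D$ holds. With probability $p/4$ we have $U_j<U_{j+1}$, $U_{j-3}<U_{j-4}$ and $\chi_{j-3}=1$, and then $d_j=1$ but $B'$ fails. So $\P(B'\mid X)\le2/3-p/4<1/2$.
\end{enumerate}
If $X_j=2$, then $B'$ is impossible. If $X_j=0$, then $B'$ requires $d_{j-1}=0$ or $\chi_{j-1}=0$. Hence, by (c) and \eqref{eq:u2},
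$$
\P(B)\le\ell_j^-+\bar p\,\P(s_j=0)+\tfrac72\P(D)+\P(s_{j+1}=0).
$$
Combining this with \eqref{eq:u0} and \eqref{eq:u1} gives
\begin{align*}
\P(s_j=0)&\le4.3\,\ell_j^-+\bar p\,\P(B)+\tfrac72\P(D)+\P(s_{j+1}=0)\\
&\le(4.3+42/\rho)\,\ell_j^-+\tfrac72\ell_{j-2}^-+\P(s_{j+1}=0).
\end{align*}
Finally, $4.3+42/0.855<54$. \qed

\subsubsection{The two sides of a saturated node}

\begin{lemma}\label{lem:sides}
If node $0$ is saturated, then
\begin{equation}\label{eq:sides}
\P(s_{-1}=0,s_1=1,s_2=0)\le\tfrac34\P(s_{-1}=0)+\tfrac14\P(s_{-1}=s_1=0)+\tfrac34\ell_{-1}^- .
\end{equation}
\end{lemma}

{\bf Proof.} Call a state exceptional if $s_{-1}=0$ and either $s_1=0$ or $s_{-3}=1$. By \eqref{eq:loss}, these states have probability at most $\P(s_{-1}=s_1=0)+3\ell_{-1}^-$. By (c), it suffices to show that in every other state
$$
\theta:=\P(s_1'=1,s_2'=0\mid X,\ s'_{-1}=0)\le3/4,
$$
whenever the conditioning event is possible.

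Suppose that $s_{-1}=1$. The conditioning event is then $\{d_{-1}=1,\xi_{-1}=0\}$, and it forces $d_0=0$. If $s_1=0$, then $\theta\le\alpha\le1/2$. If $s_1=1$ and $s_2=0$, then node $1$ transmits, and $\theta\le\bar p(1-\alpha)\le3/4$ by \eqref{eq:elem}. If $s_1=s_2=1$, then
$$
\theta\le\P(d_2=1\mid X,d_{-1}=1)\le\eta_0/\mu_{-1}\le3/4 .
$$
Here $\eta_0\le1/4$ by Lemma \ref{lem:slot}(ii), or by $c_N\ge2/5$ if $s=\one$.

Otherwise $s_{-1}=s_{-3}=0$ and $s_1=1$. Then $d_{-2}=s_{-2}$, so $s'_{-1}$ and $s'_2$ are independent given $X$. If $s_2=1$, then $\theta\le\mu_2\le2/3$. If $s_2=0$, then $\mu_1=1/2$, and $\theta\le(1-\alpha)(1-p/2)\le3/4$. \qed

\subsection{A minimum principle for throughputs}

We regard $s$, $\mu$, $\eta$ and $h$ as $N$-periodic sequences on $\mathbb Z$.

\begin{proposition}\label{prop:key}
For each $N\ge4$ there exist $\beta\in[0,1)$, $\epsilon_0>0$ and an absolutely summable sequence $(A_j)_{j\in\mathbb Z}$ with $\sum_jA_j=0$, having the following properties.

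(i) For any sequence $\beta_j\in\{0,\beta\}$ with $\beta_0=\beta$, the numbers
$$
M_j=A_j-\beta_{j-1}A_{j-1}+\beta_{j-1}\beta_{j-2}A_{j-2}-\cdots
$$
satisfy $M_j\le0$ for all $j\ne0$.

(ii) Under \eqref{eq:range}, every local equilibrium in which node $0$ is saturated satisfies
$$
\sum_jA_jh_j\ge\epsilon_0\,\P(s\ne\one).
$$
\end{proposition}

{\bf Proof.} For an exponentially decaying sequence $A$ with zero sum, put $\Phi(s)=\sum_jA_j\mu_j(s)$. Then $\Phi(\one)=0$ and $\sum_jA_jh_j=\E\Phi$. For $j\ge1$ let
$$
w_j=\sum_{k\ge1}(-1)^kA_{j+k},\qquad v_j=\sum_{k\ge1}(-1)^kA_{-j-k},
$$
so that $A_{j+1}=-(w_j+w_{j+1})$ and $A_{-j-1}=-(v_j+v_{j+1})$.

For $s\ne\one$, let $\{-a,\dots,b\}$ be the segment of node $0$. All events involving $a$ and $b$ are understood to include $s\ne\one$. Since $\mu_{b+1}=0$, we have $\sum_{j>b}A_j\mu_j=\sum_{j>b}w_j(\eta_j-1)$, and similarly on the left. Therefore
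\begin{equation}\label{eq:decomp}
\Phi(s)=F(a,b)+\sum_{j>b}w_j\eta_j+\sum_{j>a}v_j\eta_{-j-1},
\end{equation}
where
\begin{equation}\label{eq:F}
F(a,b)=\sum_{j=-a}^bA_j\psi(a+j,b-j)+\sum_{k\ge1}(A_{b+2k}+A_{-a-2k}).
\end{equation}

{\em The case $N\le6$.} Take $\beta=0$, $A_0=100$, $A_{\pm1}=-1$, $A_{\pm2}=-34$, $A_{\pm3}=-15$, and $A_j=0$ otherwise. Property (i) is clear. The only non-zero $v_j$ and $w_j$ are $v_1=w_1=19$ and $v_2=w_2=15$. We have $a+b\le4$, and the symmetric function $F$ takes the values
$$
\begin{array}{c|ccccccccc}
(a,b)&(0,0)&(0,1)&(0,2)&(0,3)&(0,4)&(1,1)&(1,2)&(1,3)&(2,2)\\\hline
F&32&1/2&29/3&6&38/5&2&1/4&-7/5&43/15
\end{array}
$$
If $(a,b)=(1,3)$, then $N=6$ and only one node is empty, so \eqref{eq:decomp} contains the term $v_2\eta_{-3}=11/2$. The case $(3,1)$ is symmetric. Thus $\Phi(s)\ge1/4$ for all $s\ne\one$ with $s_0=1$, which gives (ii).

{\em The case $N\ge7$.} Take $\beta=0.155$ and define $A$ by the Laurent expansion
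\begin{equation}\label{eq:defA}
A(z)=\sum_jA_jz^j=(1-z)e^{z+1/z}\sum_{k\ge-4}T_kz^k,\qquad0<|z|<3,
\end{equation}
where
$$
(T_{-4},\dots,T_4)=(-0.7,\,-4.5,\,170,\,-1000,\,875,\,-105,\,18,\,-5,\,2),\qquad T_k=0.15\cdot3^{5-k}\ \ (k\ge5).
$$
The factor $1-z$ makes the sum zero. The exponential factor gives the one-sided limits of $F$ a simple form; see \eqref{eq:LR}. Table \ref{tab:A} lists the coefficients.

\begin{table}[ht]
\centering
\begin{tabular}{r|rr|rr}
$j$&$A_j$&$A_{-j}$&$w_j$&$v_j$\\\hline
0&1053.915&&&\\
1&160.501&$-59.975$&128.529&235.154\\
2&$-258.910$&$-380.467$&130.381&145.313\\
3&$-180.871$&$-187.933$&50.490&42.620\\
4&$-63.493$&$-50.646$&13.003&8.0257\\
5&$-16.070$&$-9.0788$&3.0675&1.0530\\
6&$-3.9498$&$-1.1511$&0.8823&0.0981\\
7&$-1.1780$&$-0.1049$&0.2956&0.00684\\
8&$-0.3934$&$-0.00746$&0.0978&0.00062\\
9&$-0.1287$&$-0.00075$&0.0309&0.00013\\
10&$-0.0405$&$-0.00016$&0.0096&0.00003\\
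11&$-0.0126$&$-0.000035$&&
\end{tabular}
\caption{The coefficients defined by \eqref{eq:defA}, to within one unit of the last digit.}\label{tab:A}
\end{table}

By Lemma \ref{lem:signs} in the Appendix, all $v_j$ and $w_j$ are non-negative, $A_j<0$ for $j\ne0,1$, and $|A_j|\ge\beta|A_{j-1}|$ for $j\le-1$ and for $j\ge3$. For $j\le-1$ the series defining $M_j$ is therefore alternating with non-increasing absolute terms, and $A_j\le M_j\le0$. The recursion $M_j=A_j-\beta_{j-1}M_{j-1}$ then gives $1053\le M_0\le1064$ and $-5\le M_1\le0$. By induction, $A_j\le M_j\le0$ for $j\ge2$. This proves (i).

For $j\ge1$, $s_j=0$ implies $j>b$, and $s_{-j}=0$ implies $j>a$. So \eqref{eq:decomp} gives
\begin{equation}\label{eq:start}
\E\Phi\ge\E[F(a,b);s\ne\one]+\sum_{j\ge1}\big(w_j\ell_j^++v_j\ell_{-j}^-\big).
\end{equation}
Lemma \ref{lem:sides}, and then \eqref{eq:pa} with $(j,k)=(1,-2)$, $(3,-2)$ and $(2,-3)$, give
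\begin{align*}
\P(a=0,b=1)&\le3\P(a=0,b\ne1)+\P(a=b=0)+3\ell_{-1}^-,\\
\P(a=1,b=0)&\le3\P(a\ne1,b=0)+\ell_{-2}^-,\\
\P(a=1,b=2)&\le3\P(a\ne1,b\in\{0,2\})+3\P(s_2=s_3=0)+\ell_{-2}^-,\\
\P(a=2,b=1)&\le3\P(a\ne2,b=1)+3\P(s_1=s_2=0)+\ell_{-3}^- .
\end{align*}
Give these four inequalities the multipliers $18$, $13$, $2$ and $1.6$. Give \eqref{eq:up} the multiplier $2.28$ for $j=-2$, and $0.3$ for $j=-3$. For each of the six inequalities, add its left side minus its right side, times its multiplier, to the right side of \eqref{eq:start}. Also bound each $\ell_j^+$ in \eqref{eq:start} by \eqref{eq:pb}, noting that $Z_{b+1}$ holds unless $a=b=0$.

The multiples of $\ell_{-1}^-,\dots,\ell_{-5}^-$ that we have subtracted are
$$
54,\qquad138.12,\qquad17.8,\qquad7.98,\qquad1.05,
$$
and these are smaller than $v_1,\dots,v_5$ respectively. The subtracted terms $6\P(s_2=s_3=0)$ and $4.8\P(s_1=s_2=0)$ are covered by the last term of \eqref{eq:pb}, multiplied by $w_2$ and $w_1$. The remaining contribution of \eqref{eq:up} is
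$$
-2.28\,\P(s_{-1}=0)+1.98\,\P(s_{-2}=0)+0.3\,\P(s_{-3}=0)\ge\E[\kappa_a;s\ne\one],
$$
where $(\kappa_0,\kappa_1,\kappa_2)=(-2.28,1.98,0.3)$ and $\kappa_a=0$ for $a\ge3$. We obtain $\E\Phi\ge\E[H(a,b);s\ne\one]$, where
\begin{align}
G(a,b)={}&F(a,b)+\kappa_a+\tfrac1{10}w_{b+1}\I\{a+b>0\},\label{eq:G}\\
H(a,b)={}&G(a,b)+18\,\I\{a=0,b=1\}-54\,\I\{a=0,b\ne1\}-18\,\I\{a=b=0\}\nonumber\\
&+13\,\I\{a=1,b=0\}-45\,\I\{a\ne1,b=0\}\nonumber\\
&+1.6\,\I\{a=2,b=1\}-4.8\,\I\{a\ne2,b=1\}\nonumber\\
&+2\,\I\{a=1,b=2\}-6\,\I\{a\ne1,b=2\}.\label{eq:H}
\end{align}
By Lemma \ref{lem:H} in the Appendix, $H(a,b)>0$ for all $a,b\ge0$. Since $a+b\le N-2$, property (ii) follows. \qed

\medskip
Consider a local equilibrium and a non-empty set $\cS$ of saturated nodes. Put $\beta_j=\beta\,\I\{j\in\cS\}$ and
\begin{equation}\label{eq:y}
y_j=\frac{h_j+\beta_jh_{j+1}}{1+\beta_j}-\lambda .
\end{equation}

\begin{lemma}[Minimum principle]\label{lem:min}
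There is $\epsilon_1>0$, depending only on $N$, such that under \eqref{eq:range}
$$
y_i-\min_jy_j\ge\epsilon_1\P(s\ne\one)\quad\text{for all } i\in\cS .
$$
\end{lemma}

{\bf Proof.} By rotation we may take $i=0$. Let $y_*=\min_jy_j$. Since $A_j=M_j+\beta_{j-1}M_{j-1}$, we have $\sum_jM_j(1+\beta_j)=0$, and
$$
\epsilon_0\P(s\ne\one)\le\sum_jA_jh_j=\sum_jM_j(1+\beta_j)(y_j-y_*)\le M_0(1+\beta)(y_0-y_*).
$$
It remains to note that $|M_0|\le\sum_j|A_j|$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(i) We verify \eqref{eq:drift}. Fix a regular $t$ with $q(t)\ne0$, take the local equilibrium of Lemma \ref{lem:fluid}, and let $\cS=\{i:q_i(t)>0\}$. Write $x_j=h_j-\lambda$. By \eqref{eq:fluid},
\begin{equation}\label{eq:bal}
\sum_i\dot q_i(t)=-\bar p\sum_{j=1}^Nx_j,\qquad x_j=px_{j-1}\ \text{ for } j\notin\cS .
\end{equation}
If $\lambda<1/3$, then $x_i\ge1/3-\lambda$ on $\cS$. So $x_j\ge0$ everywhere, and \eqref{eq:drift} follows.

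Now let $1/3\le\lambda<c_N$. We have $\alpha\le\lambda\bar p\le\bar p/2$. If $m<2$, then \eqref{eq:A} gives $\alpha\ge1/(3m+1)\ge\bar p/4$. Thus \eqref{eq:range} holds. For $j\notin\cS$, \eqref{eq:y} and \eqref{eq:bal} give
\begin{equation}\label{eq:ybal}
y_j=\frac{p(1+\beta_{j-1})}{1+p\beta_{j-1}}\,y_{j-1},
\end{equation}
and the factor lies in $[0,1)$.

Suppose that $\min_jy_j<0$. By \eqref{eq:ybal} the minimum is attained on $\cS$, so Lemma \ref{lem:min} gives $\P(s\ne\one)=0$. But then every $y_j$ equals $c_N-\lambda>0$, a contradiction. Hence $y_j\ge0$ for all $j$.

Let $\zeta=\P(s\ne\one)$. Every throughput is at least $c_N(1-\zeta)$. Together with Lemma \ref{lem:min}, this shows that for $i\in\cS$
$$
y_i\ge\max(\epsilon_1\zeta,\ c_N-\lambda-c_N\zeta)\ge\epsilon_2:=\frac{\epsilon_1(c_N-\lambda)}{\epsilon_1+c_N}.
$$
The periodic sequence $\nu_j=1-\beta_{j-1}+\beta_{j-1}\beta_{j-2}-\cdots$ satisfies $\nu_j+\beta_{j-1}\nu_{j-1}=1$ and $\nu_j\ge1-\beta$. Therefore
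$$
\sum_{j=1}^Nx_j=\sum_{j=1}^N\nu_j(1+\beta_j)y_j\ge(1-\beta)\epsilon_2 ,
$$
and \eqref{eq:drift} follows from \eqref{eq:bal}.

(ii) While all queues are non-empty, $Q(\cdot)$ is a random walk in which each coordinate has drift $\bar p(\lambda-c_N)>0$. By the law of large numbers, if all queues start long enough, then with positive probability none ever empties and all tend to infinity. Such a state can be reached from any state. Indeed, in a slot with arrivals at all nodes no queue decreases, and the queue of every silent node increases. \qed

\subsection{Proof of Theorem \ref{thm:closed}}

The dynamics extend continuously to the compact space $\{0,1,\dots,\infty\}^N$. Any weak limit point of $(\pi_K)$ is stationary for the extended chain. Under it, the set $\cS$ of infinite queues is non-empty and does not change in time. Conditioning on $\cS$ therefore gives a stationary distribution. After truncation, this is a local equilibrium in which the nodes of $\cS$ are saturated.

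For $j\notin\cS$, the queue length is finite and stationary, and its increments are bounded. So its mean increment is zero, that is, $h_j=h_{j-1}$. Define $y$ by \eqref{eq:y} with $\lambda=0$. Then $y_j=y_{j-1}$ for $j\notin\cS$, and the minimum of $y$ is attained on $\cS$. By Lemma \ref{lem:min}, $s=\one$ almost surely. This holds for every limit point, so $\pi_K(s=\one)\to1$. \qed

\section{Conclusions and further work}\label{sec:concl}

We have shown that the multi-hop circle with $N\ge4$ is stable for $\lambda<c_N$, provided that $m\ge2$ or the arrivals satisfy \eqref{eq:A}. It is unstable for $\lambda>c_N$. We have not treated the critical case $\lambda=c_N$.

The part of the conjecture of \cite{SS1} that we do not cover is $1\le m<2$ with arrivals that violate \eqref{eq:A}. The estimates of Section \ref{sec:aux} need enough randomness within two slots, supplied either by forwarded packets or by exogenous arrivals. If few packets are forwarded and the arrivals come in rare large batches, one would have to work on a longer time scale.

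The exact stability conditions for the line, single-hop or multi-hop, do not follow from our argument. The saturated throughputs on a line depend on the node, and the weights \eqref{eq:defA} would have to be adapted near its ends. It would also be interesting to know which other interference graphs admit a minimum principle like Lemma \ref{lem:min}.

\section*{Appendix}

Throughout, $A$ is given by \eqref{eq:defA}, $T_k=0$ for $k<-4$, and $\beta=0.155$. Write $e^{z+1/z}=\sum_nI_nz^n$, so that $I_{-n}=I_n=\sum_{k\ge0}1/(k!(n+k)!)$ for $n\ge0$. With $\delta_n=I_{n-1}-I_n=-\delta_{1-n}$,
\begin{equation}\label{eq:conv}
-A_j=\sum_kT_k\delta_{j-k}.
\end{equation}
Table \ref{tab:A} is obtained from this rapidly convergent series.

\begin{lemma}\label{lem:signs}
We have $A_j<0$ for $j\ne0,1$, and $|A_j|\ge\beta|A_{j-1}|$ for $j\le-1$ and for $j\ge3$. All $v_j$ and $w_j$ are non-negative, and $w_j\ge8T_j$ for $j\ge10$.
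\end{lemma}

{\bf Proof.} Within the range of Table \ref{tab:A} the claims can be read off, so it remains to treat the tails. The recurrence $I_{n-1}=nI_n+I_{n+1}$ gives $\delta_{n-1}=(n-1)\delta_n-I_{n+1}$ and, for $n\ge1$, $\delta_n\ge(n^2-1)I_{n+1}$. Hence
\begin{equation}\label{eq:ratio}
n-1.05\le\delta_{n-1}/\delta_n\le n-1,\qquad n\ge5 .
\end{equation}

{\em Left tail.} For $n\ge11$,
$$
-A_{-n}=0.7\delta_{n-3}+4.5\delta_{n-2}-170\delta_{n-1}+1000\delta_n-\sum_{k\ge0}T_k\delta_{n+k+1}.
$$
The last sum lies between $0$ and $900\delta_{n+1}\le100\delta_n$. By \eqref{eq:ratio},
\begin{align*}
-A_{-n}/\delta_{n-1}&\ge0.7(n-2.05)(n-3.05)+4.5(n-2.05)-170+\frac{900}{n-1}\ge n-1,\\
-A_{-n}/\delta_{n-1}&\le0.7(n-2)(n-3)+4.5(n-2)-70\le(n-2)(n-3).
\end{align*}
The middle expression in the first line is convex, and at $n=11$ its value exceeds $10$ and its derivative exceeds $1$. It follows that
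$$
0<-A_{-n-1}\le(n-1)(n-2)\delta_n\le(n-1)\delta_{n-1}\le-A_{-n}.
$$
This proves the claims on the left tail of $A$. It also shows that the alternating series $v_j$ is non-negative for $j\ge10$.

{\em Right tail.} Let $\tilde T_k=T_k-0.15\cdot3^{5-k}$, which vanishes for $k\ge5$. Since $\sum_n\delta_n3^n=2e^{10/3}=56.06\ldots$, we have
$$
-A_j/T_j=2e^{10/3}+\sum_{k\le4}\tilde T_k\delta_{j-k}/T_j,\qquad j\ge11 .
$$
By \eqref{eq:ratio}, each term of the sum decreases in absolute value as $j$ grows. At $j=11$ the positive terms total less than $13.2$, and the negative terms total more than $-7.9$. So $48\le-A_j/T_j\le70$ for $j\ge11$, and $\beta<|A_{j+1}/A_j|<1$ there. Finally, for $j\ge10$,
$$
w_j\ge|A_{j+1}|-|A_{j+2}|\ge(48/3-70/9)T_j\ge8T_j .
$$
\qed

\begin{lemma}\label{lem:H}
The function \eqref{eq:H} satisfies $H(a,b)>0$ for all $a,b\ge0$.
\end{lemma}

{\bf Proof.} For $a,b\le4$, formulas \eqref{eq:F} and \eqref{eq:G} give the following values of $G(a,b)$, rounded down:
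$$
\begin{array}{c|rrrrr}
&b=0&b=1&b=2&b=3&b=4\\\hline
a=0&292.57&-12.57&86.12&58.10&60.34\\
a=1&-12.11&37.96&-1.87&2.63&0.34\\
a=2&63.53&-1.48&9.41&0.04&0.38\\
a=3&52.95&7.16&6.39&0.67&0.22\\
a=4&51.85&6.01&6.92&0.53&0.25
\end{array}
$$
Every entry is positive after the corrections in \eqref{eq:H}.

For the other pairs we separate the two ends of the segment. For integers $l\le r$, with $n=r-l$, put
$$
K(l,r)=\frac{(-1)^n}{(n+1)!}\sum_{k=0}^n\binom nkA_{l+k}.
$$
Expanding the integral $\psi$ shows that the first sum in \eqref{eq:F} equals $\sum_{-a\le l\le r\le b}K(l,r)$. The sum of $K(l,r)$ over all $l\le r$ is zero, because $\sum_jA_j=0$. By inclusion--exclusion, $F(a,b)=L_a+R_b+J(a,b)$, where
$$
R_b=\sum_{k\ge1}A_{b+2k}-\sum_{r>b}\sum_{l\le r}K(l,r),\qquad J(a,b)=\sum_{l<-a,\ r>b}K(l,r),
$$
and $L_a$ is defined like $R_a$ for the reflected sequence $(A_{-j})$.

Write $A(z)=(1-z)C(z)$, and let $[z^b]$ denote a Laurent coefficient in the annulus $1<|z|<3$. Then
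$$
\sum_{l\le r}K(l,r)=[z^r]\,A(z)\frac{1-e^{-1-z}}{1+z},\qquad\sum_{k\ge1}A_{b+2k}=-[z^b]\frac{C(z)}{1+z}.
$$
The sum over $r>b$ telescopes, and so $R_b=-[z^b]\,C(z)e^{-1-z}/(1+z)$. We have $e^{1/z}/(1+z)=\sum_{k\ge0}(-1)^kf_kz^{-k-1}$, and reflection replaces $T_k$ by $-T_{-1-k}$. Therefore
\begin{equation}\label{eq:LR}
R_b=-e^{-1}\sum_{k\ge0}(-1)^kf_kT_{b+1+k},\qquad L_a=e^{-1}\sum_{k\ge0}(-1)^kf_kT_{-a-2-k}.
\end{equation}
In particular, $R_b=-\frac34e^{-2/3}T_{b+1}\ge-0.386\,T_{b+1}$ for $b\ge4$.

Let $\tau_a=L_a+\kappa_a$ and $\sigma_b=R_b+w_{b+1}/10$, so that $G=\tau_a+\sigma_b+J$ when $a+b>0$. By \eqref{eq:LR},
$$
\tau_0>60.1,\qquad\tau_1>0.32,\qquad\tau_a\ge0\quad(a\ge2),
$$
and $\sigma_0,\dots,\sigma_8$ exceed, respectively,
$$
52.6,\quad6.06,\quad6.86,\quad0.55,\quad0.24,\quad0.068,\quad0.023,\quad0.007,\quad0.002 .
$$
For $b\ge9$, Lemma \ref{lem:signs} gives $\sigma_b\ge0.4T_{b+1}=0.02\cdot3^{5-b}$. Hence
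\begin{equation}\label{eq:sigma}
\sigma_b>0.062\cdot5^{5-b},\qquad b\ge5 .
\end{equation}

The positive and negative parts of $A$ each have total mass $A_0+A_1<1215$. So $|J(a,b)|\le E_{a+b+2}$, where
$$
E_n=1215\sum_{k\ge n}\frac{k-n+1}{(k+1)!}\binom k{\lfloor k/2\rfloor}.
$$
We have $E_7<1.7$, $E_8<0.35$ and $E_9<0.062$. Termwise comparison gives $E_{n+1}\le E_n/5$ for $n\ge8$. The remaining pairs fall into four cases.
\begin{enumerate}
\item $a\ge5$ and $b\le4$. For $b=0,\dots,4$ the deductions in \eqref{eq:H} are $45,\ 4.8,\ 6,\ 0,\ 0$. Each is less than $\sigma_b-E_{b+7}$.
\item $a=0$ and $b\ge5$. Then $H\ge\tau_0-54-E_7>0$.
\item $a=1$ and $b\ge5$. Then $H\ge\tau_1+\sigma_5-E_8>0$ if $b=5$, and $H\ge\tau_1-E_9>0$ if $b\ge6$.
\item $a\ge2$ and $b\ge5$. Then $H\ge\sigma_b-E_{b+4}>0$ by \eqref{eq:sigma}. \qed
\end{enumerate}

\end{document}
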